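\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Price of an Unknown Velocity in Feedback Inflow Control\\ of Transport Equations with Uncertain Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inflow control for a linear transport equation with an unknown random velocity when the outflow is measured in white noise of intensity $\varepsilon$. The demand is an observed, bounded, mean-reverting process with nondegenerate noise of strength $\sigma\in[0,1]$. Its mean-reversion level is smooth and periodic, with a minimal period longer than the spread of travel times. For a time-independent velocity with bounded density, we prove that the smallest excess cost over a controller who knows the velocity is $\varepsilon^2\log\min\{T,\sigma^{-4}\}+O(1)$, uniformly in $\sigma$ and in the horizon $T$. The price of velocity uncertainty is therefore unbounded for deterministic demand, but bounded for every $\sigma>0$. We also determine the optimal order of the excess cost for slowly varying, locally nondeterministic velocities. For a reflected Brownian velocity with small diffusivity $\gamma$, it is $\min\{\gamma^{1/2},(\gamma/\sigma^2)^{2/3}\}$ per unit time. Finally, for $\sigma>0$ and acyclic networks with separated path travel times and a dominant fastest path, the excess cost is bounded if and only if no paths merge. Otherwise it has order $\log T$, with a leading constant of at least $2\varepsilon^2$ per independent undirected cycle.
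\end{abstract}

\section{Introduction}

Production lines and energy supply systems are commonly described by transport equations \cite{ADR,GS22}. Their operators have to release material one travel time before it is needed. This requires a forecast of the demand and knowledge of the travel time, and in practice both are uncertain.

For known dynamics, the optimal inflow is the conditional expectation of the demand at the arrival time. G\"ottlich, Korn and Lux \cite{GKL} studied this rule with demand updates, and G\"ottlich and Schillinger \cite{GS22} extended it to time-dependent velocities and trees. In \cite{GS26}, the latter authors let the velocity be random and derive the optimal open-loop inflow. They split the remaining error into a demand part and a velocity part, both of which accumulate over the whole horizon. They ask whether velocity uncertainty has to enter the control design, and they name time-dependent stochastic velocities and networks as open directions.

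The velocity part is irreducible only as long as the outflow is not measured. With measurements, the controller can learn the velocity and may even perturb the inflow to learn faster. Adaptive controllers for unknown delays and for hyperbolic equations have been designed with stability and asymptotic tracking in mind \cite{AA,BK}, and regret bounds under a known input delay are given in \cite{BTS}. For discrete-time linear regression models, the logarithmic cost of learning goes back to Lai and Wei \cite{LW}. Our lower bounds use the relation between signal energy and information in white noise \cite{KZZ}, in the spirit of Raginsky's approach to adaptive control \cite{Rag}.

In this work, we determine what an unknown velocity costs under the best feedback control. The answer shows that the two uncertainties interact. Forecast revisions make the optimal inflow as rough as a Brownian path, and the delay of such a signal can be estimated at rate $1/t$ rather than $1/\sqrt t$. For delay equations, this rate was found by K\"uchler and Kutoyants \cite{KK}. The forecast, however, depends smoothly on its lead time, so a wrong travel time has only a quadratic cost. Demand noise thus acts as a free probing signal. Exogenous randomness has a comparable effect in contextual bandits \cite{HLS}.

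The main contributions are three pairs of matching bounds for the regret, that is, the excess cost over a controller who knows the velocity. Throughout, the demand is observed and satisfies (A1)--(A2) below. In particular, it is bounded and reverts to a periodic level whose minimal period exceeds the spread of travel times. The velocity, the demand and the sensor noise are independent.
\begin{itemize}
\item For a time-independent velocity with bounded density, the optimal regret is
\[
\varepsilon^2\log\min\{T,\sigma^{-4}\}+O(1)
\]
(Theorem~\ref{thm:const}). It is attained by inserting a suitable estimate into the known-velocity control law. Deliberate probing can gain only a bounded amount.
\item For velocities that vary slowly, at rate $\gamma$, with H\"older exponent $\alpha$ and a matching nondeterminism condition, the optimal regret per unit time has order
\[
\min\bigl\{\gamma^{2\alpha/(2\alpha+1)},(\gamma/\sigma^2)^{2\alpha/(\alpha+1)}\bigr\}
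\]
(Theorem~\ref{thm:drift}). The two exponents are familiar from nonparametric regression and edge estimation \cite{KT}. Here they govern a control cost, and the demand noise selects between them.
\item For $\sigma>0$ and networks with separated path travel times whose fastest path carries more than half of the flow, bounded regret is possible exactly when no paths merge (Theorem~\ref{thm:net}).
\end{itemize}
The case $\sigma=0$ of the first result is a counterpart of the Lai--Wei law. To our knowledge, its saturation at $T=\sigma^{-4}$ and the other two results are new.

Section~\ref{sec:known} sets up the problem with known velocity. Section~\ref{sec:feedback} introduces the measurements and the two main tools. The theorems are stated and proved in Section~\ref{sec:error} and collected in Section~\ref{sec:summary}. Section~\ref{sec:conclusion} lists the remaining questions.

\section{Known transport velocity and uncertain demand}\label{sec:known}

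Let $\lambda:[0,\infty)\to[\lambda_{\min},\lambda_{\max}]$ be continuous, where $0<\lambda_{\min}<\lambda_{\max}$. The density on the line $[0,1]$ solves
\begin{equation}\label{eq:pde}
\rho_t+\lambda(t)\rho_x=0,\qquad \rho(x,0)=\rho_0(x),\qquad \lambda(t)\rho(0,t)=u(t).
\end{equation}
Put $\tau_-=1/\lambda_{\max}$ and $\tau_+=1/\lambda_{\min}$. Material leaving at time $t\ge\tau_+$ has entered at the time $\xi(t)$ defined by $\int_{\xi(t)}^t\lambda=1$. Its travel time is $\tau(t)=t-\xi(t)\in[\tau_-,\tau_+]$. By characteristics, the outflow is
\begin{equation}\label{eq:out}
f(t)=\lambda(t)\rho(1,t)=\xi'(t)\,u(\xi(t)),\qquad \xi'(t)=\frac{\lambda(t)}{\lambda(\xi(t))}.
\end{equation}
For constant velocity, this reads $f(t)=u(t-\tau)$ with $\tau=1/\lambda$.

\paragraph{Stochastic demand.}
Let $B$ be a Brownian motion for a filtration $(\cG_t)$, which represents the information on the demand. With $\kappa>0$ and a deterministic value $D(0)$, let
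\[
\mathrm dD(t)=\kappa(\theta(t)-D(t))\dd t+\sigma\zeta(t)\dd B(t).
\]
We assume:
\begin{enumerate}
\item[(A1)] $\theta\in C^2(\mathbb R)$ is nonconstant and periodic, with minimal period $P>\tau_+-\tau_-$.
\item[(A2)] $\sigma\in[0,1]$ and $0\le D\le D_{\max}$. The process $\zeta$ is $(\cG_t)$-progressive, $|\zeta|\le\zeta_{\max}$, and $\E[\zeta(t)^2\mid\cG_{t-1}]\ge\zeta_{\min}^2>0$ for $t\ge1$.
\end{enumerate}
These assumptions cover the Jacobi process, for which $\zeta^2=D(D_{\max}-D)$, whenever $0<\theta<D_{\max}$. Indeed, by It\^o's formula the drift of $\zeta^2$ equals
\[
\kappa\theta(D_{\max}-D)+\kappa(D_{\max}-\theta)D-(2\kappa+\sigma^2)\zeta^2,
\]
and the sum of the first two terms is bounded below by a positive constant. In particular, they cover the numerical example of \cite{GS26} with $\lambda\in[1,3]$.

Let $m\in C^3$ be the periodic solution of $m'=\kappa(\theta-m)$. It also has minimal period $P$. The process $X=D-m$ is bounded and satisfies
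\begin{equation}\label{eq:X}
X(s')=e^{-\kappa(s'-s)}X(s)+\sigma\int_s^{s'}e^{-\kappa(s'-v)}\zeta(v)\dd B(v),\qquad s\le s'.
\end{equation}
Hence the forecast with lead time $r$ is
\[
F(s,r):=\E[D(s+r)\mid\cG_s]=m(s+r)+e^{-\kappa r}X(s)\in[0,D_{\max}].
\]
Its first two derivatives in $r$ are bounded, and
\begin{equation}\label{eq:Flip}
|F(s,r)-F(s',r')|\le C(|s-s'|+|r-r'|)+|X(s)-X(s')|.
\end{equation}
Positive constants $c,C$ may depend on $\lambda_{\min},\lambda_{\max},\kappa,\theta$, on the bounds in (A2), and on the noise level $\varepsilon$ and the velocity bounds introduced later. They do not depend on $T$, $\gamma$ or the control. Except in Section~\ref{sec:net}, they do not depend on $\sigma$. We write $\|\cdot\|_q$ for the norm of $L^q(\PP)$ and set
\[
J=\frac1P\int_0^Pm'(s)^2\dd s,\qquad \psi(\delta)=\delta^2+\sigma^2\delta .
\]

\begin{lemma}[Demand estimates]\label{lem:demand}
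Let \emph{(A1)--(A2)} hold. For $0\le s_0\le s\le s'$, $q\ge2$, $t\ge\tau_+$ and $r,r'\in[\tau_-,\tau_+]$,
\begin{align}
\E[|X(s)|^q\mid\cG_{s_0}]^{1/q}&\le C_q(\sigma+e^{-\kappa(s-s_0)}),\label{eq:size}\\
\E[|X(s')-X(s)|^q\mid\cG_{s_0}]^{2/q}&\le C_q\psi(s'-s),\label{eq:incr}\\
\E[(F(t-r,r)-F(t-r',r'))^2\mid\cG_{t-\tau_+}]&\le C\sigma^2|r-r'|.\label{eq:rev}
\end{align}
Moreover, there is $c_m>0$ such that
\begin{equation}\label{eq:m}
c_m\delta^2\le\int_0^P(m(s+\delta)-m(s))^2\dd s\le PJ\delta^2\qquad\text{for }|\delta|\le\tau_+-\tau_-.
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{eq:X} and the Burkholder--Davis--Gundy inequality. For $r<r'$, the difference in \eqref{eq:rev} equals $\sigma\int_{t-r'}^{t-r}e^{-\kappa(t-v)}\zeta\dd B$. The upper bound in \eqref{eq:m} follows from the Cauchy--Schwarz inequality. The integral divided by $\delta^2$ is continuous, tends to $PJ$ as $\delta\to0$, and is positive for $0<|\delta|<P$. This gives the lower bound.
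\end{proof}

\paragraph{Optimal inflow.}
If $\lambda$ is known, the best outflow in the mean-square sense is
\[
y^*(t)=F(\xi(t),\tau(t)),
\]
and it is produced by $u(\xi(t))=y^*(t)/\xi'(t)$; compare \cite{GKL,GS22}. This will be our benchmark.

\section{Unknown transport velocity and feedback control}\label{sec:feedback}

\subsection{Measurements and regret}

Now let $\lambda$ be random and unobserved. As in \cite{GS26}, the outflow is evaluated from time $\tau_+$ on. On the same window it is measured through
\[
\mathrm dY(t)=\mathbf 1_{\{t\ge\tau_+\}}f(t)\dd t+\varepsilon\dd W(t),\qquad Y(0)=0,
\]
where $\varepsilon>0$ is fixed and $W$ is a Brownian motion. We add the assumption:
\begin{enumerate}
\item[(A3)] $\lambda$ has continuous paths in $[\lambda_{\min},\lambda_{\max}]$, and $\lambda$, $\cG_\infty$, $W$ are independent.
\end{enumerate}
The controller knows $\cF_t=\cG_t\vee\sigma(Y(s):s\le t)$. An \emph{admissible control} is a bounded, progressively measurable functional of this information. The bound may depend on the control, negative values are allowed, and independent randomization can be included in $\cG_0$. Since travel times are at least $\tau_-$, the closed loop is defined step by step.

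We also use $\cA_t=\sigma(\lambda)\vee\cG_t\vee\sigma(W(s):s\le t)\supset\cF_t$. By (A3), both $B$ and $W$ are $(\cA_t)$-Brownian motions, and (A2) and Lemma~\ref{lem:demand} hold with $\cA$ in place of $\cG$. The times in that lemma may then be measurable with respect to the conditioning $\sigma$-field.

The outflow $f(t)$ is $\cA_{\xi(t)}$-measurable, and $y^*(t)=\E[D(t)\mid\cA_{\xi(t)}]$. Therefore
\[
H_T(u):=\E\int_{\tau_+}^T(f-D)^2\dd t=\E\int_{\tau_+}^T(y^*-D)^2\dd t+R_T(u),
\]
where
\[
R_T(u):=\E\int_{\tau_+}^T(f-y^*)^2\dd t .
\]
The first term is the optimal cost with known velocity. We call $R_T(u)$ the \emph{regret} and write $R_T^*$ for its infimum over all admissible controls.

If the velocity is constant and $u$ does not use $Y$, Jensen's inequality gives
\[
\E(u(s)-F(s,\tau))^2\ge\Var\bigl(\E[D(s+\tau)\mid\tau]\bigr).
\]
The right-hand side is the integrand of the velocity error in \cite{GS26}. By \eqref{eq:m}, the regret of such controls grows linearly in $T$ unless $\tau$ is deterministic.

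\subsection{Plug-in controls and travel-time estimation}

Fix a multiple $\ell$ of $P$ with $\ell\ge P+2\tau_++1$. It will be chosen large in the next proof, independently of $\sigma$ and $\varepsilon$. We call the intervals $[j\ell,(j+1)\ell)$ \emph{blocks}. A \emph{plug-in control} has the form
\[
u(s)=F(s,a(s)),
\]
where $a(s)\in[\tau_-,\tau_+]$ is constant on each block and $a(j\ell)$ is $\cF_{j\ell}$-measurable. Such controls take values in $[0,D_{\max}]$.

Consider a window $[t_0,t_0+L]$ consisting of whole blocks. Define $h=h(L)>0$ by $L\psi(h)=1$, so that
\begin{equation}\label{eq:h}
h(L)\le\min\{L^{-1/2},(\sigma^2L)^{-1}\}.
\end{equation}
The \emph{window estimate} $p$ is the smallest maximizer of
\[
r\longmapsto\int_{t_0+\tau_+}^{t_0+L}u(t-r)\dd Y(t)-\frac12\int_{t_0+\tau_+}^{t_0+L}u(t-r)^2\dd t
\]
over the grid $(\tau_-+h\mathbb N_0)\cap[\tau_-,\tau_+]$. Let $r_0$ be the largest grid point not exceeding $1/\lambda(t_0)$, and put
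\[
\Lambda=\int_{t_0+\tau_+}^{t_0+L}(f(t)-u(t-r_0))^2\dd t .
\]
The following proof adapts the exponential moment method of \cite{IH} to the closed loop.

\begin{lemma}[Accuracy of the window estimate]\label{lem:est}
Let \emph{(A1)--(A3)} hold. For every plug-in control and every $q\ge2$,
\[
\|p-1/\lambda(t_0)\|_q\le C_q\,h(L)\,(1+\|\Lambda\|_q).
\]
\end{lemma}

\begin{proof}
We first condition on $\lambda$, which fixes $r_0$. For a grid point $r$, set $\delta=|r-r_0|$ and $\Delta_r(t)=u(t-r)-u(t-r_0)$. Take a block of the window, starting at $t_1$, and let
\[
Z=\int_{t_1+\ell-P}^{t_1+\ell}\Delta_r(t)^2\dd t .
\]
For $t$ in this integral, $s=t-\max\{r,r_0\}$ and $s+\delta$ lie in the same block, and $s\ge t_1+1$. With $a=a(t_1)$, formula \eqref{eq:X} shows that $\pm\Delta_r(t)$ equals
\[
\Bigl[m(s+\delta+a)-m(s+a)-e^{-\kappa a}(1-e^{-\kappa\delta})X(s)\Bigr]
+\sigma e^{-\kappa a}\int_s^{s+\delta}e^{-\kappa(s+\delta-v)}\zeta\dd B .
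\]
The two terms are orthogonal given $\cA_{t_1}$. By (A2), the second one yields $\E[Z\mid\cA_{t_1}]\ge c\sigma^2\delta$. By \eqref{eq:size} and \eqref{eq:m}, the first one yields
\[
\E[Z\mid\cA_{t_1}]\ge\Bigl(\frac{c_m}2-Ce^{-2\kappa(\ell-P-\tau_+)}\Bigr)\delta^2-C\sigma^2\delta^2 .
\]
Choose $\ell$ so that the factor in parentheses is at least $c_m/4$. As $\delta\le\tau_+$, a suitable convex combination of the two bounds gives $\E[Z\mid\cA_{t_1}]\ge c\psi(\delta)$.

Put $\nu=1/(8\varepsilon^2)$. Since $Z$ is bounded,
\begin{equation}\label{eq:laplace}
\E[e^{-\nu Z/4}\mid\cA_{t_1}]\le1-c\,\E[Z\mid\cA_{t_1}]\le e^{-c\psi(\delta)}.
\end{equation}
All remaining integrals are over $[t_0+\tau_+,t_0+L]$. We iterate \eqref{eq:laplace} over the $L/\ell$ blocks. Since $L\psi(ih)\ge i$ for integers $i\ge0$, there is $c_1>0$ with
\[
\E\Bigl[\exp\Bigl(-\frac\nu4\int\Delta_r^2\dd t\Bigr)\Bigm|\lambda\Bigr]\le e^{-4c_1|r-r_0|/h}.
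\]
Let $M_r=\varepsilon\int\Delta_r\dd W-\frac14\int\Delta_r^2\dd t$. Then
\[
e^{\nu M_r}=\exp\Bigl(2\nu\varepsilon\int\Delta_r\dd W-2\nu^2\varepsilon^2\int\Delta_r^2\dd t\Bigr)^{1/2}
\exp\Bigl(-\frac\nu4\int\Delta_r^2\dd t\Bigr)^{1/2}.
\]
The first exponential has conditional mean one. The Cauchy--Schwarz inequality therefore gives $\E[e^{\nu M_r}\mid\lambda]\le e^{-2c_1|r-r_0|/h}$. Consequently,
\[
\Xi:=\sum_r\exp(\nu M_r+c_1|r-r_0|/h)
\]
satisfies $\Xi\ge1$ and $\E\,\Xi\le C$, so that $\|\log\Xi\|_q\le C_q$.

Comparing the values of the maximized function at $p$ and $r_0$, we find
\[
0\le M_p-\frac14\int\Delta_p^2\dd t+\int\Delta_p(t)\,(f(t)-u(t-r_0))\dd t\le M_p+\Lambda .
\]
Hence $c_1|p-r_0|/h\le\log\Xi+\nu\Lambda$. Together with $|r_0-1/\lambda(t_0)|\le h$, this proves the claim.
\end{proof}

\subsection{The cost of information}

The lower bounds compare the true measurement with one generated by a reference outflow $g$. The following change of measure is standard; compare \cite{KZZ,Rag}.

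\begin{lemma}[Change of measure]\label{lem:info}
Let \emph{(A1)--(A3)} hold, let $u$ be admissible, and let $g$ be bounded and $(\cA_t)$-progressive on $[t_0,t_1]\subset[\tau_+,\infty)$. Put
\[
\cK=\frac1{2\varepsilon^2}\,\E\int_{t_0}^{t_1}(f-g)^2\dd t .
\]
There are a measure $\Q$ equivalent to $\PP$ and a $\Q$-Brownian motion $\widetilde W$ with the following properties. The measures agree on $\sigma(\lambda)\vee\cG_\infty$, and $\widetilde W$ is $\Q$-independent of this $\sigma$-field. We have $\widetilde W=W$ on $[0,t_0]$ and $\mathrm dY=g\dd t+\varepsilon\dd\widetilde W$ on $[t_0,t_1]$. Finally, for bounded random variables $Z$ and events $A$ with $\Q(A)>0$,
\begin{equation}\label{eq:entropy}
\E Z\le\cK+\log\E_\Q e^Z,\qquad \PP(A)\log\frac1{\Q(A)}\le\cK+\log2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $k=\mathbf 1_{[t_0,t_1]}(f-g)/\varepsilon$, which is bounded. Define
\[
\frac{\mathrm d\Q}{\mathrm d\PP}=\exp\Bigl(-\int k\dd W-\frac12\int k^2\dd t\Bigr),\qquad \widetilde W(t)=W(t)+\int_0^tk\dd s .
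\]
Girsanov's theorem in the filtration $(\cA_t\vee\cG_\infty)$ gives all assertions preceding \eqref{eq:entropy}. Moreover, $\E Z-\cK=\E\log(e^Z\,\mathrm d\Q/\mathrm d\PP)$, so Jensen's inequality gives the first bound. For the second, take $Z=\mathbf 1_A\log(1/\Q(A))$.
\end{proof}

\section{Error analysis}\label{sec:error}

\subsection{Time-independent velocities}

\begin{theorem}[Optimal regret for a constant velocity]\label{thm:const}
Let \emph{(A1)--(A3)} hold, and let $\lambda$ be time-independent with a bounded density. Then
\[
\bigl|R_T^*-\varepsilon^2\log\min\{T,\sigma^{-4}\}\bigr|\le C
\]
for all $T\ge1+\tau_+$ and $\sigma\in[0,1]$, where $0^{-4}=\infty$. The upper bound is attained by a plug-in control that does not depend on $T$, $\varepsilon$ or the law of $\lambda$.
\end{theorem}

Both parts of the proof use the dyadic times $T_k=2^k\ell$, $k\ge0$.

\begin{proof}[Proof of the upper bound]
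\emph{Step 1: The control.}
Set $a=\tau_-$ on $[0,T_1)$. For $k\ge1$, let $p_k$ be the window estimate from $[T_{k-1},T_k]$, and put
\[
\eta_k=\begin{cases}T_k^{-1/3},&T_k\le\sigma^{-4},\\0,&T_k>\sigma^{-4}.\end{cases}
\]
At the start $t\in[T_k,T_{k+1})$ of a block, we apply a one-step correction in the sense of Le Cam \cite[Section~5.7]{vdV}:
\[
\hat a(t)=p_k+\frac1J\Bigl(G_t(p_k)-\frac1t\int_0^tm'(s)\dd Y(s)\Bigr),\qquad
G_t(r)=\frac1t\int_0^tm'(s+r)u(s)\dd s .
\]
On this block, $a$ is the projection of $\hat a(t)$ onto $[p_k-\eta_k,p_k+\eta_k]\cap[\tau_-,\tau_+]$. Since the travel time is constant,
\[
R_T(u)\le\E\int_0^T(u(s)-F(s,\tau))^2\dd s .
\]

\emph{Step 2: The window estimates.}
On the window $[T_k,T_{k+1})$, with $L=T_k$, the values of $a$ differ by at most $2L^{-1/3}$. The times $t-\tau$ and $t-r_0$ lie in different blocks only on a set of measure at most $hL/\ell$. By \eqref{eq:Flip}, \eqref{eq:incr} and \eqref{eq:h},
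\[
\|\Lambda\|_q\le C_qL\psi(h)+ChL\cdot L^{-2/3}\le C_q .
\]
Lemma~\ref{lem:est} now gives, for every $k\ge1$,
\begin{equation}\label{eq:pilot}
\|p_k-\tau\|_q\le C_q\min\{T_k^{-1/2},(\sigma^2T_k)^{-1}\}.
\end{equation}
In particular, $\|a(s)-\tau\|_8\le C(1+s)^{-1/3}$ for all $s$.

If $T_k>\sigma^{-4}$, then $a=p_k$ on $[T_k,T_{k+1})$. This interval contributes at most $CT_k\|p_k-\tau\|_2^2\le C/(\sigma^4T_k)$ to the regret. These contributions have a bounded sum.

\emph{Step 3: The times before $\sigma^{-4}$.}
Let $T_k\le\sigma^{-4}$, and let $t\in[T_k,T_{k+1})$ be the start of a block. Then $\sigma\le Ct^{-1/4}$. A shift of the integration variable gives
\[
\frac1t\int_0^tm'\dd Y=G_t(\tau)+\frac\varepsilon t\int_0^tm'\dd W+O(1/t).
\]
As $t$ is a multiple of $P$, we have $t^{-1}\int_0^tm''(s+\tau)m(s+\tau)\dd s=-J$. Thus, for $r$ between $p_k$ and $\tau$,
\[
|G_t'(r)+J|\le C|p_k-\tau|+\frac Ct\int_0^t\bigl(|a(s)-\tau|+|X(s)|\bigr)\dd s .
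\]
By Step 2 and \eqref{eq:size}, the right-hand side has $L^8$ norm at most $Ct^{-1/4}$. The mean value theorem and \eqref{eq:pilot} then imply
\[
\|\hat a(t)-\tau-N_t\|_4\le Ct^{-3/4},\qquad N_t=-\frac{\varepsilon}{Jt}\int_0^tm'\dd W .
\]
Here $N_t$ is centered Gaussian with variance $\varepsilon^2/(Jt)$. The projection satisfies
\[
|a(t)-\tau|\le|\hat a(t)-\tau|+(|p_k-\tau|-\eta_k)_+\le|\hat a(t)-\tau|+|p_k-\tau|^2/\eta_k .
\]
Hence $\|a(t)-\tau\|_2\le\varepsilon(Jt)^{-1/2}+Ct^{-2/3}$ and $\|a(t)-\tau\|_4\le Ct^{-1/2}$. Using \eqref{eq:m} and \eqref{eq:size}, we obtain
\begin{align*}
\Bigl(\E\int_t^{t+\ell}(u(s)-F(s,\tau))^2\dd s\Bigr)^{1/2}
&\le\sqrt{\ell J}\,\|a(t)-\tau\|_2+C\|a(t)-\tau\|_4\,(\sigma+e^{-\kappa t})\\
&\le\varepsilon\sqrt{\ell/t}+Ct^{-2/3}.
\end{align*}
The block starting at $t=j\ell$ therefore contributes at most $\varepsilon^2/j+Cj^{-7/6}$. Summation over $j\ell<\min\{T,2\sigma^{-4}\}$ completes the proof.
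\end{proof}

\begin{proof}[Proof of the lower bound]
Let $u$ be admissible, and let $n$ be the largest index with $T_n\le\min\{T,\sigma^{-4}\}$. If there is none, the claim is trivial. Let $I_0=[\tau_+,T_0]$ and $I_k=(T_{k-1},T_k]$ for $k\ge1$. For $0\le k\le n$, define
\[
d_k=2^{-k}+\E\int_{I_k}(f-y^*)^2\dd t,\qquad
\hat\tau_k=\E[\tau\mid\cF_{T_k}],\qquad v_k=\E(\tau-\hat\tau_k)^2 .
\]
It suffices to show that $\sum_{k=0}^nd_k\ge n\varepsilon^2\log2-C$.

\emph{Step 1: Small regret requires a good estimate.}
We claim that
\begin{equation}\label{eq:vd}
T_kv_k\le Cd_k,\qquad0\le k\le n .
\end{equation}
This is clear for $k=0$. For $k\ge1$, the interval $[T_{k-1},T_k-\tau_+]$ contains at least $cT_k$ disjoint intervals $I$ of length $P$. Material entering during any of them leaves during $I_k$.

For such an $I$, let $\Omega_I=\{\kappa\|X\|_{L^2(I)}\le\sqrt{c_m}/2\}$. On this event, \eqref{eq:m} gives
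\[
\|F(\cdot,r)-F(\cdot,r')\|_{L^2(I)}\ge\tfrac12\sqrt{c_m}\,|r-r'|\qquad\text{for all }r,r'\in[\tau_-,\tau_+].
\]
By \eqref{eq:size} with $q=8$, we have $\PP(\Omega_I^c)\le C(\sigma+e^{-\kappa T_{k-1}})^8\le CT_k^{-2}$.

Let $\tau'$ be a conditionally independent copy of $\tau$ given $\cF_{T_k}$. On $I$, both $u$ and $F$ are $\cF_{T_k}$-measurable. The triangle inequality thus yields
\[
2v_k=\E(\tau-\tau')^2\le C\,\E\|u-F(\cdot,\tau)\|_{L^2(I)}^2+CT_k^{-2}.
\]
Summing over $I$ proves \eqref{eq:vd}.

\emph{Step 2: A good estimate requires regret.}
Set $\hat\tau_{-2}=\hat\tau_{-1}=\tau_-$, $d_{-2}=d_{-1}=0$ and $w_j=2^{(j-n)/4}$. Note that $\sigma^2T_j^{1/2}\le w_j^2$. On $I_j$ we use the reference outflow
\[
g(t)=F(t-\hat\tau_{j-2},\hat\tau_{j-2}).
\]
For $t\in I_j$, the estimate $\hat\tau_{j-2}$ is $\cF_{t-\tau_+}$-measurable. By \eqref{eq:rev} and \eqref{eq:vd},
\[
\E\int_{I_j}(y^*-g)^2\dd t\le C\sigma^2T_j\,\E|\tau-\hat\tau_{j-2}|\le Cw_j^2(1+d_{j-2}).
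\]
The inequality $(x+y)^2\le(1+w_j)x^2+(1+w_j^{-1})y^2$ gives
\[
\E\int_{I_j}(f-g)^2\dd t\le(1+w_j)d_j+Cw_j(1+d_{j-2}).
\]
Apply Lemma~\ref{lem:info} on $[\tau_+,T_k]$ and denote the resulting quantity by $\cK_k$. Since $\sum_{j\le n}w_j\le C$ and $w_j=\sqrt2\,w_{j-2}$, there is a constant $C_0$ such that
\[
2\varepsilon^2\cK_k\le S_k+C,\qquad S_k:=\sum_{j=0}^k(1+C_0w_j)d_j .
\]

The process $g$ depends only on the demand information and on earlier values of $Y$. By induction over the intervals $I_j$, the path of $Y$ up to $T_k$ is a function of $\cG_\infty$ and $\widetilde W$. Hence $\hat\tau_k$ is independent of $\tau$ under $\Q$. Since $\tau$ has a bounded density, \eqref{eq:entropy} with $Z=-z(\tau-\hat\tau_k)^2$ gives
\[
-zv_k\le\cK_k+\log(Cz^{-1/2})\qquad\text{for all }z>0 .
\]
This forces $v_k>0$, and the choice $z=1/v_k$ shows that
\begin{equation}\label{eq:vS}
v_k\ge ce^{-2\cK_k}\ge ce^{-S_k/\varepsilon^2}.
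\end{equation}

\emph{Step 3: Summation.}
By \eqref{eq:vd} and \eqref{eq:vS},
\[
S_k-S_{k-1}\ge d_k\ge c\,2^ke^{-S_k/\varepsilon^2},\qquad1\le k\le n.
\]
If $S_k-S_{k-1}\le\varepsilon^2\log2$, it follows that $e^{S_k/\varepsilon^2}\ge c\,2^k$. Otherwise $e^{S_k/\varepsilon^2}\ge2e^{S_{k-1}/\varepsilon^2}$. By induction, $S_k\ge k\varepsilon^2\log2-C$ for all $k\le n$.

The weights $\omega_k=(1+C_0w_k)^{-1}$ are positive and decreasing, and $\sum_{k\le n}(1-\omega_k)\le C$. Summation by parts therefore gives
\[
\sum_{k=0}^nd_k=\omega_nS_n+\sum_{k=0}^{n-1}(\omega_k-\omega_{k+1})S_k
\ge\varepsilon^2\log2\sum_{k=1}^n\omega_k-C\ge n\varepsilon^2\log2-C .\qedhere
\]
\end{proof}

For $\sigma>0$, the total price of the unknown velocity over an infinite horizon is thus $4\varepsilon^2\log(1/\sigma)+O(1)$. For $\sigma=0$, an artificial noise signal cannot reproduce this saturation. Its energy counts as regret, whereas forecast revisions are already part of the optimal outflow.

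\subsection{Time-dependent velocities}

A velocity that keeps changing has to be learned again and again. Let $\alpha\in(0,1)$, let $\gamma\in(0,1]$ be the rate of change, and let $C_\lambda$ be a constant. We assume for all $t\ge0$ and $h>0$:
\begin{enumerate}
\item[(V1)] $\|\osc_{[t,t+h]}\lambda\|_4\le C_\lambda(\gamma h)^\alpha$.
\item[(V2)] If $\gamma h\le1$, the conditional law of $\lambda(t+h)$ given $(\lambda(s))_{s\le t}$ has a density bounded by $C_\lambda(\gamma h)^{-\alpha}$.
\end{enumerate}
An example is a fractional Brownian motion with Hurst index $\alpha$, evaluated at $\gamma t$ and folded into $[\lambda_{\min},\lambda_{\max}]$ by a periodic tent map. Then (V1) follows from self-similarity and (V2) from the moving-average representation \cite{MV}. For $\alpha=1/2$, this is reflected Brownian motion with diffusivity $\gamma$.

\begin{theorem}[Optimal regret for a time-dependent velocity]\label{thm:drift}
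Let \emph{(A1)--(A3)} and \emph{(V1)--(V2)} hold, and put
\[
\mathcal E(\gamma,\sigma)=\min\bigl\{\gamma^{2\alpha/(2\alpha+1)},(\gamma/\sigma^2)^{2\alpha/(\alpha+1)}\bigr\},
\]
where the second entry is infinite for $\sigma=0$. There is $\gamma_0>0$ such that, for all $\gamma\le\gamma_0$ and $\sigma\in[0,1]$,
\[
c\,\mathcal E(\gamma,\sigma)\le\liminf_{T\to\infty}\frac{R_T^*}T\le\limsup_{T\to\infty}\frac{R_T^*}T\le C\,\mathcal E(\gamma,\sigma).
\]
The upper bound is attained by a plug-in control that does not depend on $T$.
\end{theorem}

\begin{proof}
Define $\delta_*>0$ by $\delta_*^{1/\alpha}\psi(\delta_*)=\gamma$, and set $L_*=1/\psi(\delta_*)$. Then
\[
\delta_*=(\gamma L_*)^\alpha,\qquad h(L_*)=\delta_*,\qquad c\,\mathcal E(\gamma,\sigma)\le\delta_*^2\le\mathcal E(\gamma,\sigma).
\]
As $\gamma\to0$, we have $\delta_*\to0$, $L_*\to\infty$ and $\gamma^\alpha/\delta_*=L_*^{-\alpha}\to0$, uniformly in $\sigma$. We repeatedly use the following consequence of the definition of $\xi$. If an interval $I$ contains $v$ and $[\xi(t),t]$, then
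\begin{equation}\label{eq:osc}
|\tau(t)-1/\lambda(v)|+|\xi'(t)-1|\le C\osc_I\lambda .
\end{equation}

\emph{Step 1: Upper bound.}
Choose a multiple $L\in[L_*,2L_*]$ of $\ell$. Let $p_i$ be the window estimate from $[iL,(i+1)L]$. Use $a=\tau_-$ on $[0,L)$ and $a=p_i$ on $[(i+1)L,(i+2)L)$.

Since $a$ is constant on each window, \eqref{eq:out} and \eqref{eq:Flip} bound the integrand of $\Lambda$ by the square of
\[
C|\xi'(t)-1|+C|\tau(t)-r_0|+|X(\xi(t))-X(t-r_0)| .
\]
By (V1), \eqref{eq:osc} and $h(L)\le\delta_*$, the first two terms have $L^4$ norm at most $C\delta_*$. Applying \eqref{eq:incr} conditionally on $\lambda$, the third has $L^4$ norm at most $C\psi(\delta_*)^{1/2}$. Thus $\|\Lambda\|_2\le CL\psi(\delta_*)\le C$, and Lemma~\ref{lem:est} gives
\[
\|p_i-1/\lambda(iL)\|_2\le C\delta_* .
\]
For $i\ge1$ and $t\in[iL+\tau_+,(i+1)L+\tau_+)$, the value $a(\xi(t))$ is $p_{i-1}$ or $p_i$. Therefore
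\[
|f(t)-y^*(t)|\le C\bigl(|\xi'(t)-1|+|p_{i-1}-\tau(t)|+|p_i-\tau(t)|\bigr).
\]
By (V1) and \eqref{eq:osc}, the right-hand side has $L^2$ norm at most $C\delta_*$. This proves the upper bound.

\emph{Step 2: One window carries bounded information.}
Let $u$ be admissible and $t_0\ge\tau_+$. Denote by $R$ the regret accumulated on $[t_0,t_0+L_*]$. For the lower bound it suffices to prove $R\ge cL_*\delta_*^2$. Since $L_*\delta_*^2\le1$, we may assume $R\le1$.

Put $r_*=1/\lambda(t_0)$, and apply Lemma~\ref{lem:info} on this window with $g(t)=F(t-r_*,r_*)$. By \eqref{eq:rev}, \eqref{eq:osc} and (V1),
\[
\cK\le\varepsilon^{-2}(R+CL_*\sigma^2\delta_*)\le C .
\]
Up to time $t_0+L_*$, the measurement and the control are measurable with respect to
\[
\cB=\sigma(\lambda(s):s\le t_0)\vee\cG_\infty\vee\sigma(\widetilde W).
\]
Let $S=[t_0+L_*/2,\,t_0+L_*-\tau_+]$. For $s\in S$, condition (V2) shows that, under $\Q$, the conditional density of $\lambda(s)$ given $\cB$ is at most $C/\delta_*$.

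\emph{Step 3: Bounded information forces an error.}
Material entering during $S$ leaves within the window. We substitute $s=\xi(t)$, write $f-y^*=\xi'\,(u(\xi)-y^*/\xi')$, and use that $\xi'$ is bounded above and below. By \eqref{eq:osc} on $[s,s+\tau_+]$,
\begin{equation}\label{eq:entry}
R\ge c\int_S\E\bigl(u(s)-F(s,1/\lambda(s))\bigr)^2\dd s-CL_*\gamma^{2\alpha}.
\end{equation}

For $s\in S$, we have $\E[\partial_rF(s,r_*)\mid\lambda]=m'(s+r_*)+O(e^{-\kappa L_*/2})$. For small $\gamma$, the integral of $\E(\partial_rF(s,r_*))^2$ over any period contained in $S$ is therefore at least $PJ/2$. As $\partial_rF$ is bounded, the events
\[
U_s=\{|\partial_rF(s,r_*)|\ge\sqrt J/2\}\in\cB
\]
satisfy $\int_S\PP(U_s)\dd s\ge c_2|S|$ for some $c_2>0$. As $\partial_r^2F$ is bounded, there is $c_3>0$ such that, on $U_s$, we have $|\partial_rF(s,r)|\ge\sqrt J/4$ for $|r-r_*|\le c_3$.

Let $V_s=\{|1/\lambda(s)-r_*|\le c_3\}$. By (V1), $\PP(V_s^c)\le C\delta_*^4\le c_2/4$ for small $\gamma$. For $\eta>0$, consider
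\[
A_s=U_s\cap V_s\cap\{|u(s)-F(s,1/\lambda(s))|\le\eta\delta_*\}.
\]
Given $\cB$, this event confines $\lambda(s)$ to an interval of length $C\eta\delta_*$. Step 2 gives $\Q(A_s)\le C\eta$. By \eqref{eq:entropy} and $\cK\le C$, we can fix a constant $\eta$ such that $\PP(A_s)\le c_2/4$. It follows that
\[
\int_S\PP\bigl(|u(s)-F(s,1/\lambda(s))|>\eta\delta_*\bigr)\dd s\ge\frac{c_2}2|S| .
\]
Inserting this into \eqref{eq:entry} gives $R\ge cL_*\delta_*^2-CL_*\gamma^{2\alpha}$. The last term is absorbed for small $\gamma$. Summing over consecutive windows completes the proof.
\end{proof}

If the current velocity were measured exactly, the control $F(s,1/\lambda(s))$ would have regret $O(\gamma^{2\alpha})$ per unit time, by \eqref{eq:osc}. This is of smaller order than $\mathcal E(\gamma,\sigma)$. The dominant cost is thus that of inferring the present velocity, not that of its changes during transport.

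\subsection{Networks with merging paths}\label{sec:net}

We replace the line by a finite directed acyclic graph $(V,E)$ with one source and one sink, in which every edge lies on a path between them. Each edge carries an equation of the form \eqref{eq:pde} with its own time-independent random velocity. At each vertex, the incoming flows are added and then distributed in fixed positive ratios. Let $\tau_0,\dots,\tau_n\in[\tau_-,\tau_+]$ be the travel times of the paths, where $\tau_\pm$ now denote positive deterministic bounds for them. Then
\[
f(t)=(\mathcal T u)(t):=\sum_{i=0}^n\beta_iu(t-\tau_i),\qquad t\ge\tau_+,
\]
with $\beta_i>0$ and $\sum_i\beta_i=1$. Only this total outflow is measured. In place of (A3), we assume:
\begin{enumerate}
\item[(N1)] The vector of edge travel times has a bounded density. This vector, $\cG_\infty$ and $W$ are independent.
\item[(N2)] We have $\tau_i\in K_i$ for pairwise disjoint closed intervals $K_0<K_1<\dots<K_n$ in $[\tau_-,\tau_+]$, and $\beta_0>1/2$.
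\end{enumerate}
Lemma~\ref{lem:info} remains valid with $\lambda$ standing for all edge velocities. The benchmark is $y^*(t)=F(t-\tau_0,\tau_0)$. With known travel times, it is produced by the recursion
\begin{equation}\label{eq:rec}
\beta_0u(s)=F(s,\tau_0)-\sum_{i\ge1}\beta_iu(s+\tau_0-\tau_i),
\end{equation}
started from zero. Its solution is bounded because $\beta_0>1/2$, although it need not be nonnegative. The regret is defined as before. Let $b=|E|-|V|+1$ be the number of independent undirected cycles.

\begin{theorem}[Merging paths]\label{thm:net}
Let \emph{(A1)--(A2)} and \emph{(N1)--(N2)} hold, and fix $\sigma>0$. If $b=0$, then $\sup_TR_T^*<\infty$. If $b\ge1$, then
\[
2b\,\varepsilon^2\le\liminf_{T\to\infty}\frac{R_T^*}{\log T}\le\limsup_{T\to\infty}\frac{R_T^*}{\log T}<\infty .
\]
\end{theorem}

\begin{proof}
For $b=0$, the network is a single path and Theorem~\ref{thm:const} applies. Let $b\ge1$. Constants may now depend on $\sigma$ and on the network.

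\emph{Step 1: The number of unknowns.}
The differences of the path indicator vectors span the space of circulations, which has dimension $b$. Indeed, the average of all paths is a strictly positive unit flow. After adding a small circulation it remains a nonnegative unit flow, and hence a convex combination of paths.

Consequently, $\tau_0$ and $b$ suitable further path travel times form a surjective linear image of the edge travel times. They have a bounded joint density. If $\phi_0$ is the density of $\tau_0$, the conditional density of these $b$ further travel times is at most $C/\phi_0(\tau_0)$.

\emph{Step 2: Separation.}
Fix two vectors of path travel times satisfying (N2), with $\tau_0=\tau_0'$. Let $\mathcal T,\mathcal T'$ be their operators, and put $d=\max_i|\tau_i-\tau_i'|$. We claim that
\begin{equation}\label{eq:sepnet}
\E\exp\bigl(-\|(\mathcal T-\mathcal T')y^*\|_{L^2(2\tau_+,T)}^2\bigr)\le Ce^{-cTd}.
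\end{equation}
Let $t$ lie in the last period of a block starting at $t_1$. By \eqref{eq:X} and (A2), the conditional variance of $(\mathcal T-\mathcal T')y^*(t)$ given $\cG_{t_1}$ is at least $c\int_0^{\tau_+}\chi(w)^2\dd w$, where
\[
\chi(w)=\sum_{i\ge1}\beta_i\bigl(e^{-\kappa(w-\tau_i)}\mathbf 1_{\{w\ge\tau_i\}}-e^{-\kappa(w-\tau_i')}\mathbf 1_{\{w\ge\tau_i'\}}\bigr).
\]
Choose $i$ with $|\tau_i-\tau_i'|=d$. Between $\tau_i$ and $\tau_i'$, condition (N2) gives $|\chi|\ge c-Cd$. Thus $\int\chi^2\ge cd$ for small $d$.

For any $d>0$, the function $\chi$ is nonzero between the first pair of unequal travel times. Continuity and compactness therefore extend the bound $\int\chi^2\ge cd$ to all $d$. Iterating over blocks as in \eqref{eq:laplace} proves \eqref{eq:sepnet}.

\emph{Step 3: Lower bound.}
We may assume $R_T(u)\le(\log T)^{3/2}$. Apply Lemma~\ref{lem:info} on $[\tau_+,T]$ with $g=y^*$, so that $\cK=R_T(u)/(2\varepsilon^2)$. Up to time $T$, both $u$ and $y^*$ are measurable with respect to $\cB=\sigma(\tau_0,\widetilde W)\vee\cG_\infty$. By Markov's inequality, the event
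\[
A=\bigl\{\|\mathcal Tu-y^*\|_{L^2(\tau_+,T)}\le\log T\bigr\}\cap\{\phi_0(\tau_0)\ge1/\log T\}
\]
satisfies $\PP(A)\to1$, uniformly in $u$.

Fix $k\ge2$. Under $\Q$, take $k$ conditionally independent copies of the vector of path travel times given $\cB$. They share $\tau_0$ and are jointly independent of the demand. Let $\mathcal T_j$ and $A_j$ be the corresponding operators and events, formed with the same $u$ and $y^*$. Jensen's inequality gives $\Q(A)^k\le\Q(A_1\cap\dots\cap A_k)$.

Since delay operators commute,
\[
(\mathcal T_1-\mathcal T_j)y^*=\mathcal T_1(y^*-\mathcal T_ju)-\mathcal T_j(y^*-\mathcal T_1u)\qquad\text{on }[2\tau_+,T].
\]
On $A_1\cap A_j$, the left-hand side has $L^2$ norm at most $2\log T$. Put $d_T=C_1(\log T)^2/T$ with $C_1$ large. By \eqref{eq:sepnet} and Markov's inequality, the probability that $A_1\cap A_j$ occurs while the two copies differ by more than $d_T$ is at most $Ce^{-(\log T)^2}$. Together with Step 1, this gives
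\[
\Q(A)^k\le\bigl(Cd_T^{\,b}\log T\bigr)^{k-1}+Cke^{-(\log T)^2}.
\]
Now \eqref{eq:entropy} yields $R_T(u)\ge2\varepsilon^2b\,(1-1/k-o(1))\log T$, uniformly in $u$. Let $T\to\infty$ and then $k\to\infty$.

\emph{Step 4: Upper bound.}
Up to time $s_0=2\tau_++1$, inject only one pulse of height $\sqrt{C_2T\log T}$ on $[\tau_+,\tau_++1/T]$. Its contribution to the regret is $O(\log T)$.

Divide $[\tau_+,s_0]$ into cells of length $1/(2T)$, discarding a remainder. Each path produces a delayed pulse that covers at least one cell. It adds at least $\frac12\min_i\beta_i\sqrt{C_2\log T/T}$ to the increment of $Y$ on that cell. The noise on each cell is Gaussian with variance $\varepsilon^2/(2T)$. For large $C_2$, with probability at least $1-1/T$, it is smaller in absolute value than half of this signal on all $O(T)$ cells. For large $T$, thresholding and (N2) give estimates $\hat\tau_i\in K_i$ with $|\hat\tau_i-\tau_i|\le2/T$ on this event.

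From time $s_0$ on, use \eqref{eq:rec} with these estimates, started from zero at $s_0$. The resulting inflow $\tilde u$, extended by zero to $s<s_0$, is the convolution of $F(\cdot,\hat\tau_0)\mathbf 1_{[s_0,\infty)}$ with a measure on $[0,\infty)$ of total variation at most $1/(2\beta_0-1)$. It is bounded, so the failure event contributes $O(1)$ to the regret. For $t\ge s_0+\tau_+$,
\[
f(t)-y^*(t)=F(t-\tau_0,\hat\tau_0)-F(t-\tau_0,\tau_0)
+\sum_{i\ge1}\beta_i\bigl(\tilde u(t-\tau_i)-\tilde u(t-\tau_0+\hat\tau_0-\hat\tau_i)\bigr).
\]
On the success event, all shifts are at most $4/T$. By \eqref{eq:Flip}, \eqref{eq:incr} given $\cA_{s_0}$, and Young's inequality, this event contributes at most $C(T\psi(4/T)+1/T)\le C$ to the regret after time $s_0+\tau_+$. Hence $R_T^*\le C\log T$.
\end{proof}

When paths merge, the inflow has to cancel delayed copies of itself. A timing error then has a cost that is linear in its size, because the signal to be cancelled is rough. The probing pulse in Step 4 depends on $T$ and grows in height, so this upper bound does not cover a fixed inflow capacity.

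\section{Summary of the analytical results}\label{sec:summary}

Table~\ref{tab:summary} lists the optimal regret under the assumptions of the respective theorems. The second row refers to $\alpha=1/2$ and small $\gamma$.

\begin{table}[ht]
\centering
\caption{The price of an unknown velocity with measured outflow.}\label{tab:summary}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Setting & $\sigma=0$ & $\sigma>0$\\
\midrule
Line, constant velocity & $\varepsilon^2\log T+O(1)$ & $4\varepsilon^2\log(1/\sigma)+O(1)$ for $T\ge\sigma^{-4}$\\
Line, diffusing velocity & order $\gamma^{1/2}$ per unit time & order $(\gamma/\sigma^2)^{2/3}$ per unit time for $\gamma\le\sigma^8$\\
Network with $b\ge1$ & not treated & order $\log T$, constant at least $2b\varepsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

All entries are excess costs. Demand noise raises the benchmark cost, so the table does not say that noisier demand is cheaper to serve. It shows that, on a line, noisier demand makes ignorance of the velocity cheaper.

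\section{Conclusion}\label{sec:conclusion}

We have determined the cost of an unknown transport velocity under feedback from noisy outflow measurements, for bounded mean-reverting demand with a periodic level. On a line with constant velocity, the result is exact up to a bounded term. For slowly varying velocities and for the networks of Section~\ref{sec:net}, it gives the optimal order. On a line, the known-velocity control law with a suitable travel-time estimate attains these bounds without any probing.

The exact constants in Theorems~\ref{thm:drift} and~\ref{thm:net} remain open, as do networks without a dominant fastest path. Nonlinear fluxes pose a further question, since shocks alter the small-scale fluctuations from which the travel time is learned.

\begin{thebibliography}{99}
\bibitem{AA} H. Anfinsen and O. M. Aamo, \emph{Adaptive Control of Hyperbolic PDEs}, Springer, 2019.
\bibitem{ADR} D. Armbruster, P. Degond and C. Ringhofer, \emph{A model for the dynamics of large queuing networks and supply chains}, SIAM J. Appl. Math. 66 (2006), 896--920.
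\bibitem{BTS} N. M. Boffi, S. Tu and J.-J. E. Slotine, \emph{Regret bounds for adaptive nonlinear control}, arXiv:2011.13101.
\bibitem{BK} D. Bresch-Pietri and M. Krstic, \emph{Adaptive trajectory tracking despite unknown input delay and plant parameters}, Automatica 45 (2009), 2074--2081.
\bibitem{GKL} S. G\"ottlich, R. Korn and K. Lux, \emph{Optimal control of electricity input given an uncertain demand}, Math. Methods Oper. Res. 90 (2019), 301--328.
\bibitem{GS22} S. G\"ottlich and T. Schillinger, \emph{Control strategies for transport networks under demand uncertainty}, Adv. Comput. Math. 48 (2022); arXiv:2111.09674.
\bibitem{GS26} S. G\"ottlich and T. Schillinger, \emph{Optimal inflow control for transport equations with uncertain velocities and demand}, arXiv:2609.01291.
\bibitem{HLS} B. Hao, T. Lattimore and C. Szepesv\'ari, \emph{Adaptive exploration in linear contextual bandit}, Proc. AISTATS, 2020.
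\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}, Springer, 1981.
\bibitem{KZZ} T. T. Kadota, M. Zakai and J. Ziv, \emph{Mutual information of the white Gaussian channel with and without feedback}, IEEE Trans. Inform. Theory 17 (1971), 368--371.
\bibitem{KT} A. P. Korostelev and A. B. Tsybakov, \emph{Minimax Theory of Image Reconstruction}, Springer, 1993.
\bibitem{KK} U. K\"uchler and Yu. A. Kutoyants, \emph{Delay estimation for some stationary diffusion-type processes}, Scand. J. Statist. 27 (2000), 405--414.
\bibitem{LW} T. L. Lai and C. Z. Wei, \emph{Asymptotically efficient self-tuning regulators}, SIAM J. Control Optim. 25 (1987), 466--481.
\bibitem{MV} B. B. Mandelbrot and J. W. Van Ness, \emph{Fractional Brownian motions, fractional noises and applications}, SIAM Rev. 10 (1968), 422--437.
\bibitem{Rag} M. Raginsky, \emph{Divergence-based characterization of fundamental limitations of adaptive dynamical systems}, arXiv:1010.2286.
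\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
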